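# A Corrected Common Minimum-Norm Fixed Point Theorem with a Short Proof and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sombat et al. stated that a two-step iteration for finitely many closed σ-asymptotically quasi-nonexpansive nonself-mappings converges strongly to their common fixed point of minimum norm. We show that this statement is false, even for one continuous quasi-nonexpansive mapping of the Euclidean plane. We then prove its conclusion in uniformly convex and smooth Banach spaces under three additional hypotheses: a rate condition on the asymptotic constants, asymptotic equicontinuity of the powers, and demiclosedness. Examples show that none of the three can be omitted. The convergence proof rests on two identities and the weak lower semicontinuity of the norm. It needs no case distinction and no preliminary bound on the iterates.

**Keywords**—σ-asymptotically quasi-nonexpansive nonself-mapping, minimum-norm fixed point, strong convergence, generalized projection, counterexample.

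## I. Introduction

Asymptotically nonexpansive mappings, introduced by Goebel and Kirk [1], are controlled through their high powers, and algorithms for their fixed points usually apply the $n$th power at the $n$th step. We study one such algorithm for a wider class of mappings. We begin with the definitions.

Throughout, $E$ is a real uniformly convex and smooth Banach space and $C\subset E$ is nonempty, closed and convex. Thus $E$ is reflexive, the normalized duality mapping $J:E\to E^*$ is a homogeneous bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. Following Alber [2], put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{1}$$

Since also $\phi(x,y)=\|x\|^2-\|y\|^2-2\langle x-y,Jy\rangle$, we have

$$(\|x\|-\|y\|)^2\le\phi(x,y)\le\|x-y\|(\|x\|+3\|y\|). \tag{2}$$

The *generalized projection* $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$. In a Hilbert space, $\phi(x,y)=\|x-y\|^2$ and $\Pi_C$ is the metric projection $P_C$.

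For $T:C\to E$, let $F(T)$ be its fixed point set and write $T^{(n)}=T(\Pi_CT)^{n-1}$, so that $T^{(n+1)}=T\Pi_CT^{(n)}$. The mapping $T$ is *closed* if its graph is norm closed. It is *σ-asymptotically quasi-nonexpansive* if there are $k_n,c_n\ge0$ with $k_n\to0$ and $\sum c_n<\infty$ such that

$$\phi(q,T^{(n)}x)\le(1+k_n)\phi(q,x)+c_n\qquad(x\in C,\ q\in F(T),\ n\ge1). \tag{3}$$

Minimum-norm common fixed points in Hilbert spaces were studied by Zegeye and Shahzad [3] and by Pathak, Sahu and Cho [4], using variants of Halpern's iteration [5]. For mappings $T_1,\dots,T_N$ in a Banach space, Sombat et al. [6] considered

$$\begin{cases}x_1\in C,\\ y_n=\Pi_C[(1-\alpha_n)x_n],\\ x_{n+1}=J^{-1}\big(\beta_{n,0}Jx_n+\sum_{i=1}^N\beta_{n,i}JT_i^{(n)}y_n\big),\end{cases} \tag{4}$$

where $\alpha_n,\beta_{n,i}\in(0,1)$ satisfy

(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $\sum_{i=0}^N\beta_{n,i}=1$ for all $n$, and $\liminf_n\beta_{n,0}\beta_{n,i}>0$ for $1\le i\le N$.

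Their main result is the following.

**Statement S** ([6, Theorem 2]). *Let $E$ be uniformly convex and uniformly smooth. Let $T_1,\dots,T_N$ be closed and σ-asymptotically quasi-nonexpansive, with constants $k_{n,i},c_{n,i}$, and let $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$. Under* (i) *and* (ii), *the sequence* (4) *converges strongly to the minimum-norm point of $\mathcal F$.*

The order of the arguments of $\phi$ varies in [6], and both $T_i:C\to E$ and $T_i:E\to C$ appear there. We follow the conventions of its proof. Neither ambiguity affects our main counterexample, in which $C=E$ is a Hilbert space.

**Statement S is false, so it cannot be proved at its stated strength** (Theorem 1). We prove its conclusion (Theorem 2) after adding, for each $i$, the following hypotheses.

**(H1)** $k_{n,i}/\alpha_n\to0$.

**(H2)** If $n_j\to\infty$ and $\{u_j\},\{v_j\}\subset C$ are bounded with $u_j-v_j\to0$, then $T_i^{(n_j)}u_j-T_i^{(n_j)}v_j\to0$.

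**(H3)** If $u_j\in C$, $u_j\rightharpoonup w$ and $u_j-T_iu_j\to0$, then $w\in F(T_i)$.

These are conditions of a familiar kind. For instance, (H2) holds when the $T_i^{(n)}$ have a common Lipschitz constant, as in [7], and (H3) is demiclosedness of $I-T_i$ at zero. Each corresponds to an unsupported step in [6]:

- (H1) corresponds to the passage to the limit in its formula (38).
- (H2) corresponds to the deduction of its formula (33) from (31).
- (H3) corresponds to its use of closedness, after (34), on a subsequence that need only converge weakly.

The closest correct results known to us are those of Nilsrakoo and Saejung [8] and of Aoyama, Kimura and Kohsaka [9], which treat related schemes without the error terms $k_n,c_n$. The proof in [9], like the argument in [6], first bounds the iterates. It then uses a subgradient inequality in $E^*$ and the variational characterization of the projection onto $\mathcal F$. Finally it runs the limiting argument twice, the second time along indices supplied by Maingé's lemma [10].

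Our proof omits all of these steps. An exact identity leaves the error term $\|p\|^2-(1-\alpha_n)\|x_n\|^2$, where $p$ is the minimum-norm point. Wherever this term is positive, $x_n$ is automatically bounded, and weak lower semicontinuity of the norm lets us absorb the term into two consecutive residuals. Neither convexity of $\mathcal F$ nor uniform smoothness is used.

Several ingredients are borrowed. Keeping the residual in the recursion to avoid cases is a known device in Hilbert spaces; see, for example, [11]. Comparing two consecutive powers goes back to Schu [12]. Our last step is the usual proof of Xu's lemma on real sequences [13].

## II. Some Lemmas

Both lemmas are known, and we include their proofs. In the first, (a) is due to Kamimura and Takahashi [14] and (b) to Alber [2].

**Lemma 1.**

(a) *If one of $\{u_n\},\{v_n\}\subset E$ is bounded, then $\phi(u_n,v_n)\to0$ if and only if $u_n-v_n\to0$.*

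(b) *$\phi(q,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(q,x)$ for $q\in C$ and $x\in E$.*

(c) *If $\{q_n\}\subset C$ is bounded and $z_n-q_n\to0$, then $\Pi_Cz_n-q_n\to0$.*

*Proof.* (a) By (2), either condition makes both sequences bounded, and the second implies the first. Let $\phi(u_n,v_n)\to0$. By (2), every subsequence has a further subsequence on which $\|u_n\|$ and $\|v_n\|$ have a common limit $r$. We may assume $r>0$. There $\|u_n+v_n\|\|v_n\|\ge\langle u_n+v_n,Jv_n\rangle\to2r^2$, so $\|u_n+v_n\|\to2r$. Uniform convexity gives $u_n-v_n\to0$.

(b) With $z=\Pi_Cx$, we have $\phi(q,x)-\phi(q,z)-\phi(z,x)=2\langle q-z,Jz-Jx\rangle$. This is the derivative of $\phi(\cdot,x)$ at its minimizer $z$ in the direction $q-z$, so it is nonnegative.

(c) By (b) and (a), $\phi(q_n,\Pi_Cz_n)\le\phi(q_n,z_n)\to0$. Apply (a) again. ∎

Identity (6) below is the bias–variance identity for Bregman distances; compare [15].

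**Lemma 2.** *For $q,x\in E$ and $\alpha\in(0,1)$,*

$$\phi(q,(1-\alpha)x)=(1-\alpha)\phi(q,x)+\alpha\big(\|q\|^2-(1-\alpha)\|x\|^2\big). \tag{5}$$

*If $Jz=\sum_{i=0}^N\beta_iJz_i$ and $\sum_{i=0}^N\beta_i=1$, then*

$$\phi(q,z)+\sum_{i=0}^N\beta_i\phi(z,z_i)=\sum_{i=0}^N\beta_i\phi(q,z_i). \tag{6}$$

*Proof.* For (5), expand both sides using $J((1-\alpha)x)=(1-\alpha)Jx$. For (6), the difference $\sum\beta_i\phi(q,z_i)-\phi(q,z)=\sum\beta_i\|z_i\|^2-\|z\|^2$ does not depend on $q$. Evaluate it at $q=z$. ∎

## III. Strong Convergence Theorems

The two theorems are proved in Appendices A and B.

**Theorem 1.** *Let $E=C=\mathbb R^2$ be Euclidean, $N=1$, $\alpha_n=1/(n+1)$ and $\beta_{n,0}=\beta_{n,1}=1/2$. There are a continuous $T:E\to E$, having exactly one fixed point and satisfying* (3) *with $k_n=c_n=0$, and a point $x_1$ such that the sequence* (4) *converges to a point not fixed by $T$. Hence Statement S and Corollaries 1 and 6 of* [6] *are false.*

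**Theorem 2.** *Let $E$ be a real uniformly convex and smooth Banach space and let $C\subset E$ be nonempty, closed and convex. Let $T_1,\dots,T_N:C\to E$ be σ-asymptotically quasi-nonexpansive with $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$. Assume* (i), (ii) *and* (H1)–(H3). *Then $\mathcal F$ has a unique point of minimum norm, and the sequence* (4) *converges strongly to it.*

Just before its formula (32), the proof in [6] applies (3) to two points neither of which is known to be fixed. If that stronger inequality is assumed, together with uniform continuity, then (H2) and (H3) follow.

**Corollary 1.** *In Theorem 2,* (H2) *and* (H3) *may be replaced by the assumption that each $T_i$ is uniformly continuous on bounded sets and satisfies*

$$\phi(T_i^{(n)}x,T_i^{(n)}y)\le(1+k_{n,i})\phi(x,y)+c_{n,i}\qquad(x,y\in C,\ n\ge1). \tag{7}$$

*Proof.* We drop the index $i$. In (H2), the sequence $T^{(n_j)}v_j$ is bounded by (2) and (3), so (7) and Lemma 1(a) give the conclusion.

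For (H3), let $u_j\rightharpoonup w$ and $u_j-Tu_j\to0$, and put $M=\sup_j\phi(u_j,w)$. Induction on $m$, using Lemma 1(c) and uniform continuity, gives $T^{(m)}u_j-u_j\to0$ for each $m$. Hence (7) yields

$$\limsup_{j\to\infty}\big[\phi(u_j,T^{(m)}w)-\phi(u_j,w)\big]\le k_mM+c_m.$$

The bracket is a continuous affine function of $u_j$, so it tends to $\phi(w,T^{(m)}w)$. Thus $T^{(m)}w\to w$ and $\Pi_CT^{(m)}w\to w$ by Lemma 1. By continuity, $Tw=\lim_mT^{(m+1)}w=w$. ∎

In a Hilbert space, Corollary 1 covers asymptotically nonexpansive mappings, the class studied in [3], under (H1). For nonexpansive mappings in a Hilbert space, (7) holds with $k_{n,i}=c_{n,i}=0$, and no additional hypothesis remains.

## IV. Applications

In particular, the optimization result [6, Corollary 7] remains valid in Hilbert spaces.

**Corollary 2.** *Let $E$ be a Hilbert space and let $f_1,\dots,f_N:E\to\mathbb R$ be convex and Fréchet differentiable, with a common minimizer over $C$. Suppose that $\mu>0$ and each $T_i=P_C(I-\mu\nabla f_i)$ is nonexpansive on $C$. Under* (i) *and* (ii), *the sequence* (4) *converges strongly to the common minimizer of least norm. The same holds if $T_i^{(n)}$ is replaced by $T_i$ in* (4), *as in* [6, Corollary 7].

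*Proof.* The first-order optimality condition identifies $F(T_i)$ with the set of minimizers of $f_i$ over $C$, so Corollary 1 gives the first assertion. For the second, run Appendix B with $z_{n,i}=T_iy_n$ and $k_n=c_n=0$. In its Step 2, take $u_n=y_n$, for which $u_n-T_iu_n\to0$ follows directly from (12). ∎

## V. Examples

The mapping in Theorem 1 satisfies (H1), and it satisfies (H3) because it is continuous on a finite-dimensional space. So (H2) cannot be omitted from Theorem 2. We now show the same for (H1) and (H3).

In both examples, and in Appendix A, $E$ is a Hilbert space, $0\in C$, the mapping $T:C\to C$ is continuous, and the parameters are those of Theorem 1. The scheme becomes

$$y_n=\frac{n}{n+1}x_n,\qquad x_{n+1}=\tfrac12(x_n+T^ny_n). \tag{8}$$

**Example 1** ((H1) cannot be omitted). Let $C=[0,\infty)\times[0,1]\subset\mathbb R^2$ and $p=(0,1)$. With $a_+=\max\{a,0\}$, define

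$$T(s,t)=\Big(\big((s+3\sqrt{1-t})^4-1\big)_+^{1/4},\ 1\Big).$$

Then $F(T)=\{p\}$, and $T^n$ is given by the same formula with $n$ subtracted in place of $1$. On each bounded set, $T^n\equiv p$ for large $n$, so (H2) holds. Continuity gives (H3).

For $x=(s,t)$ we have $s\le\|x-p\|$ and $\|T^nx-p\|\le s+3$. Moreover, $T^nx=p$ unless $s+3>n^{1/4}$. Thus (3) holds with $k_n=1$, $c_n=18$ for $n\le81$, and with $k_n=(1-3n^{-1/4})^{-2}-1$, $c_n=0$ for $n>81$.

Start at $x_1=(2,1)$, so that $x_n=(s_n,1)$. We show by induction that $s_n\ge\sqrt{n+1}$. If $s_n\ge\rho=\sqrt{n+1}$, then $h=\frac n{n+1}s_n+\frac3\rho\ge\rho+\frac2\rho$, and

$$(h^4-n)^{1/4}\ge h-\frac n{h^3}\ge\rho+\frac1\rho.$$

Therefore $s_{n+1}\ge\rho+\frac1{2\rho}\ge\sqrt{n+2}$. The sequence $\{x_n\}$ is unbounded.

**Example 2** ((H3) cannot be omitted). A continuous quasi-nonexpansive mapping need not satisfy (H3); see [16]. Here this failure prevents convergence to the fixed point.

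Let $E=\mathbb R\oplus\ell^2$, $C=\{(s,v):\|v\|\le1-s\}$ and $p=(1,0)$. Define three mappings.

- $Q(s,v)$ is the projection of $2v$ onto the closed ball of $\ell^2$ with centre $0$ and radius $(1-s+\|v\|)/2$.
- $D$ is the diagonal operator on $\ell^2$ with entries $\tau_j=1-\frac1{j(j+1)}$.
- $R(v)=(1-\|v\|,v)\in C$.

Put $T=RDQ$. Since $QR=I$, we have $T^n=RD^nQ$. The mappings $Q$ and $R$ are Lipschitz and $\|D\|\le1$, so (H2) holds. A fixed point has the form $R(v)$ with $Dv=v$, so $F(T)=\{p\}$. For $x=(s,v)\in C$,

$$\|T^nx-p\|^2=2\|D^nQx\|^2\le\tfrac12(1-s+\|v\|)^2\le\|x-p\|^2.$$

Thus (3) and (H1) hold with $k_n=c_n=0$.

Start at $x_1=R(v_1)$, where $v_1(j)=1/j$, and write $x_n=(s_n,v_n)\in C$. The ball defining $Qy_n$ has radius at least $(1-\alpha_n)\|v_n\|+\alpha_n/2$. Hence

$$v_{n+1}(j)=\tfrac12\big(1+(1-\alpha_n)\lambda_n\tau_j^n\big)v_n(j),\qquad\text{where }\lambda_n\ge\min\Big\{2,\ 1+\frac{\alpha_n}{2\|v_n\|}\Big\}.$$

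In particular, $v_n(j)\ge2^{1-n}/j$.

Suppose that $x_n\to p$. Then $v_n\to0$, so there is $m\ge8$ with $\lambda_n\ge1+9\alpha_n$ for $n\ge m$. For $m\le n<j$, Bernoulli's inequality gives $\tau_j^n\ge1-\alpha_n$, and we have $(1-\alpha_n)^2(1+9\alpha_n)\ge1+4\alpha_n$. So $v_{n+1}(j)\ge\frac{n+3}{n+1}v_n(j)$ for these $n$. Consequently

$$\|v_j\|\ge v_j(j)\ge\frac{(j+1)(j+2)}{(m+1)(m+2)}\cdot\frac{2^{1-m}}j\to\infty,$$

a contradiction.

## VI. Conclusion

The hypotheses of [6, Theorem 2] do not imply that (4) converges to a common fixed point. With (H1)–(H3) added, the iteration converges strongly to the minimum-norm common fixed point in every uniformly convex and smooth Banach space. If any one of the three is deleted, the conclusion fails for a single continuous mapping in a Hilbert space.

## Appendix A: Proof of Theorem 1

We rotate each circle about the fixed point through an angle chosen so that $T^n$ fixes the point at which the algorithm evaluates it.

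Identify $\mathbb R^2$ with $\mathbb C$. Define

$$\xi_1=2,\qquad\xi_{n+1}=(1-\alpha_n/2)\xi_n,\qquad\eta_n=(1-\alpha_n)\xi_n.$$

Since $\sum\alpha_n=\infty$, both sequences tend to $0$. Also $\eta_1=\eta_2=1$, and

$$\frac{\eta_{n+1}}{\eta_n}=\frac{2n^2+3n+1}{2n^2+4n}<1\qquad(n\ge2).$$

Thus the numbers $r_n=1-\eta_n$ satisfy $0=r_2<r_3<\cdots$ and $r_n\to1$.

Set $\omega(r_n)=\lfloor n/2\rfloor/n$ for $n\ge2$, interpolate linearly, and set $\omega=1/2$ on $[1,\infty)$. The function $\omega:[0,\infty)\to[1/3,1/2]$ is continuous, because $\omega(r_n)\to1/2$. Define

$$Tz=1+e^{2\pi\mathrm i\,\omega(|z-1|)}(z-1).$$

Then $T$ is continuous, hence closed. Its only fixed point is $1$, since $\omega$ takes no integer value. As $|Tz-1|=|z-1|$, condition (3) holds with $k_n=c_n=0$, and

$$T^nz=1+e^{2\pi\mathrm i\,n\omega(|z-1|)}(z-1).$$

For $n\ge2$ the number $n\omega(r_n)$ is an integer, so $T^n\eta_n=\eta_n$. This also holds for $n=1$, because $\eta_1=1$. Starting from $x_1=2$, induction in (8) gives $y_n=\eta_n$ and $x_{n+1}=\frac12(\xi_n+\eta_n)=\xi_{n+1}$. Hence $x_n\to0$, whereas $T0=2$. ∎

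## Appendix B: Proof of Theorem 2

By (H3), $\mathcal F$ is weakly sequentially closed. Since $E$ is reflexive, $\mathcal F$ contains a point of minimum norm. Let $p$ be any such point. We show that $x_n\to p$, which also proves uniqueness.

Put $k_n=\max_ik_{n,i}$, $c_n=\max_ic_{n,i}$ and $\theta_n=(1-\beta_{n,0})\alpha_n$. By (ii), there is $b>0$ with $\beta_{n,i}\ge3b$ for all $n$ and $0\le i\le N$. Hence $\theta_n\to0$, $\sum\theta_n=\infty$ and, by (H1), $k_n/\theta_n\to0$. Write $z_{n,0}=x_n$ and $z_{n,i}=T_i^{(n)}y_n$ for $i\ge1$, and set

$$a_n=\phi(p,x_n),\qquad\delta_n=\|p\|^2-(1-\alpha_n)\|x_n\|^2,$$

$$d_n=b\Big[\phi\big(y_n,(1-\alpha_n)x_n\big)+\sum_{i=0}^N\phi(x_{n+1},z_{n,i})\Big].$$

**Step 1: the recursion.** Lemma 1(b) and (5) give

$$\phi(p,y_n)+\phi\big(y_n,(1-\alpha_n)x_n\big)\le(1-\alpha_n)a_n+\alpha_n\delta_n. \tag{9}$$

In particular, $\phi(p,y_n)\le a_n+\|p\|^2$. So (6) and (3) give

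$$a_{n+1}+\sum_{i=0}^N\beta_{n,i}\phi(x_{n+1},z_{n,i})\le\beta_{n,0}a_n+(1-\beta_{n,0})\phi(p,y_n)+k_n(a_n+\|p\|^2)+c_n.$$

Adding $1-\beta_{n,0}$ times (9), we obtain

$$a_{n+1}+3d_n\le(1-\theta_n+k_n)a_n+\theta_n\delta_n+k_n\|p\|^2+c_n. \tag{10}$$

**Step 2: the error term.** Fix $\varepsilon>0$. We claim that

$$\theta_n\delta_n\le\varepsilon\theta_n+d_{n-1}+d_n\qquad\text{for all large }n. \tag{11}$$

Suppose that the inequality fails on an infinite set of indices, and take all limits in this step along that set. On it,

$$d_{n-1}+d_n<\theta_n\|p\|^2\to0\qquad\text{and}\qquad(1-\alpha_n)\|x_n\|^2<\|p\|^2-\varepsilon.$$

These $x_n$ are therefore bounded. After thinning the set, $x_n\rightharpoonup w$ with $\|w\|<\|p\|$.

Apply Lemma 1(a) to the terms of $d_{n-1}$ and $d_n$. The terms with $i=0$ give $x_{n-1}-x_n\to0$ and $x_{n+1}-x_n\to0$. The remaining terms, together with (i), then show that

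$$y_{n-1}-x_n,\quad y_n-x_n,\quad z_{n-1,i}-x_n,\quad z_{n,i}-x_n\quad\text{all tend to }0. \tag{12}$$

Fix $i\ge1$ and put $u_n=\Pi_Cz_{n-1,i}$. Lemma 1(c), with $q_n=y_n$, gives $u_n-x_n\to0$. Moreover, by (H2),

$$T_iu_n-z_{n,i}=T_i^{(n)}y_{n-1}-T_i^{(n)}y_n\to0.$$

Thus $u_n\rightharpoonup w$ and $u_n-T_iu_n\to0$, so $w\in F(T_i)$ by (H3). Since $i$ was arbitrary, $w\in\mathcal F$. This contradicts $\|w\|<\|p\|$ and proves (11).

**Step 3: convergence.** Put $A_n=a_n+2d_{n-1}$. For large $n$ we have $k_n\le\theta_n/2$ and $k_n\|p\|^2\le\varepsilon\theta_n$. Then (10), (11) and $\theta_n<1$ give

$$A_{n+1}\le\Big(1-\frac{\theta_n}2\Big)a_n+d_{n-1}+2\varepsilon\theta_n+c_n\le\Big(1-\frac{\theta_n}2\Big)A_n+2\varepsilon\theta_n+c_n.$$

By induction, for all large $m$ and all $n>m$,

$$A_n\le4\varepsilon+A_m\prod_{j=m}^{n-1}\Big(1-\frac{\theta_j}2\Big)+\sum_{j=m}^{n-1}c_j.$$

The product tends to $0$ as $n\to\infty$, because $\sum\theta_j=\infty$. Letting $n\to\infty$ and then $m\to\infty$ gives $\limsup A_n\le4\varepsilon$. As $\varepsilon$ was arbitrary, $\phi(p,x_n)\to0$, and $x_n\to p$ by Lemma 1(a). ∎
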